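\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\thb}{\boldsymbol{\theta}}
\newcommand{\zeb}{\boldsymbol{\zeta}}
\newcommand{\xib}{\boldsymbol{\xi}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\Md}[2]{\mathcal{M}'_{\ell,1}(#1;#2)}
\newcommand{\prox}{\mathrm{prox}_{\ell}}
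\newcommand{\corr}{\mathrm{corr}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\step}[1]{\vspace{4pt}\noindent\emph{#1}}

\title{An Elementary Proof of the Sharp Asymptotics\\ of Convex One-Bit Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Taheri, Pedarsani and Thrampoulidis showed that three scalar equations determine the high-dimensional performance of convex estimators from corrupted one-bit Gaussian measurements. We give a short and complete proof of their theorem. The idea is to add the normalized noise part of the fitted values to a rescaled gradient of the loss. A change of variables shows that the density of this sum is at most $4\sqrt n$ times the standard Gaussian density, where $n$ is the signal dimension. Its entries therefore obey the law of large numbers, and the rest of the argument is convexity. No Gaussian comparison inequality, minimax theorem, message passing or random matrix asymptotics is used. The proof covers every real-valued convex loss, gives almost sure convergence, and removes the hypothesis that the set of minimizers is bounded.
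\end{abstract}

\section{Introduction}

\subsection{Motivation}
When the number $m$ of measurements is proportional to the number $n$ of unknowns, a convex estimator is not consistent, but its error often converges to a constant that can be computed. For one-bit measurements, Taheri, Pedarsani and Thrampoulidis \cite[Thm.~III.1]{TPT19} express this constant through three equations, for an arbitrary convex loss. Their result is the basis for comparing losses and for finding the best one \cite{TPT20}.

Their derivation passes through the convex Gaussian min-max theorem (CGMT), several auxiliary min-max problems, and the optimality conditions of a saddle problem in four variables. Making this route rigorous requires compact constraint sets, exchanges of minima and maxima, uniform convergence, and an argument that leads from optimal values back to optimizers. This paper reads the result off the estimator directly.

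\subsection{Contributions}
After a rotation, the estimator minimizes $F(t\z+B\w)$ over $t\in\R$ and $\w\in\R^{n-1}$. Here $F$ is convex, $\z$ carries the labels, and $B$ is an independent Gaussian matrix. Suppose that $F$ is smooth and strongly convex, let $\hat\ub=\hat t\z+B\hat\w$ be the optimal fit, and set
\begin{equation}\label{eq:gintro}
\g=\frac{B\hat\w}{\|\hat\w\|}+\sqrt{n-2}\,\frac{\nabla F(\hat\ub)}{\|\nabla F(\hat\ub)\|}.
\end{equation}
Our proof rests on two facts (Theorem~\ref{thm:g}).
\begin{itemize}
\item The fit $\hat\ub$ also solves a problem in which the matrix $B$ is replaced by the single vector $\g$. This follows from the Cauchy--Schwarz inequality.
\item The density of $\g$ is at most $4\sqrt n$ times that of $\mathcal N(0,I_m)$. This follows from a change of variables and the Cauchy--Binet formula.
\end{itemize}
A factor $\sqrt n$ is too small to disturb the fourth-moment proof of the strong law of large numbers. So the entries of $\g$ average like IID normal variables, and one subgradient inequality then identifies the limit of $(\hat t,\|\hat\w\|)$. Since the factor does not depend on $F$, a non-smooth loss can be smoothed by an arbitrarily small amount, and no quantitative stability estimate is needed.

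\subsection{Prior work}
Three lines of research are relevant.

\step{(a) Existing routes to sharp asymptotics.}
The CGMT \cite{Sto13,TOH15,TAH18} combines Gordon's inequality \cite{Gor88} with convex duality. It underlies the proof sketch in \cite{TPT19} and the proof in the long version \cite{TPT20}. Our auxiliary problem \eqref{eq:AO} is theirs, with the norm of a second Gaussian vector replaced by $\sqrt{n-2}$. The difference is that we do not compare the values of two problems in distribution: we construct $\g$ so that the two problems have the same solution. Related theorems, under regularity conditions on the loss, have been obtained by approximate message passing and by leave-one-out arguments \cite{DM16,EK18,SC19}. From these works and from \cite{Bel22} it is known that fitted values corrected by a multiple of the loss gradient are approximately Gaussian. That principle is behind \eqref{eq:gintro}.

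\step{(b) Kac--Rice formulas and integral geometry.}
Step~2 of the proof of Theorem~\ref{thm:g} is a Kac--Rice computation, done by hand. Maillard, Ben Arous and Biroli \cite{MBB20} applied this method to empirical risks. The closest work is that of Asgari, Montanari and Saeed \cite{AMS25}, who use it to obtain sharp asymptotics for smooth, strictly convex risks in much more general models. They estimate the Hessian determinant by random matrix theory and then optimize a rate function over probability measures. Here the determinant is bounded by a Jacobian and disappears in a change of variables, so neither task arises.

The geometry behind this cancellation is classical. The same symmetric functions of the principal curvatures describe both the parallel sets of a convex set and the random subspaces that touch it; see \cite{Sch78,Gla95,AB15}. For cones, this circle of ideas locates phase transitions \cite{ALMT14,CS20}. We have not found the density bound of Theorem~\ref{thm:g} in the literature.

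\step{(c) The limiting equations.}
Systems like \eqref{eq:sys} are the optimality conditions of a convex program over random variables \cite{MRSY19,BK23,KB25}. Lemma~\ref{lem:AO} uses a finite-dimensional form of this observation, together with the usual device of localizing a convex minimization along a segment \cite{HP93}.

\subsection{Organization and notation}
Section~\ref{sec:form} sets up the model. Section~\ref{sec:main} states the results, and Section~\ref{sec:cases} discusses particular losses. All proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\partial\ell$ for the subdifferential of $\ell$. The standard Gaussian measure on $\R^m$ is $\gamma_m$, with density $\phi$. Smooth means $C^\infty$. Throughout, $k:=n-2$.

\section{Problem statement}\label{sec:form}
A nonzero signal $\x_0\in\R^n$ is observed through $y_1,\dots,y_m$, where $y_i$ is $\sign(\ab_i^T\x_0)$, flipped independently with probability $\varepsilon\in[0,1/2]$.

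\begin{ass}[Gaussian design]\label{ass:G}
The vectors $\ab_1,\dots,\ab_m$ are independent with law $\mathcal N(0,I_n)$.
\end{ass}

For a convex loss $\ell:\R\to\R$, the estimator is
\begin{equation}\label{eq:opt}
\hat\x_\ell\in\arg\min_{\x}\frac1m\sum_{i=1}^m\ell(y_i\ab_i^T\x).
\end{equation}
Its quality is $\corr(\hat\x_\ell;\x_0):=|\inp{\hat\x_\ell}{\x_0}|/(\|\hat\x_\ell\|\|\x_0\|)$. All limits are taken as $n\to\infty$ with $m=m(n)$ and $m/n\to\delta>1$. The instances for different $n$ may be coupled in any way.

\section{Main results}\label{sec:main}

\subsection{Moreau envelopes}
For $\lambda>0$, let $\mathcal M_\ell(x;\lambda):=\min_u\{\ell(u)+(x-u)^2/(2\lambda)\}$. Denote the minimizer by $\prox(x;\lambda)$ and the derivative of $\mathcal M_\ell$ in $x$ by $\Md{x}{\lambda}$. We need only the following textbook fact.

\begin{propo}[Proximal decomposition \cite{RW09}]\label{prop:prox}
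The numbers $u=\prox(x;\lambda)$ and $v=\Md{x}{\lambda}$ form the only pair with $u+\lambda v=x$ and $v\in\partial\ell(u)$. Both are Lipschitz functions of $x$.
\end{propo}

\subsection{A system of equations}
Let $G,S$ be independent standard normal variables, let $Y$ be $\sign(S)$ flipped independently with probability $\varepsilon$, and put $Z:=SY$. The system of \cite{TPT19}, in the unknowns $\mu\in\R$ and $\alpha,\lambda>0$, is
\begin{subequations}\label{eq:sys}
\begin{align}
\E\big[Z\,\Md{\alpha G+\mu Z}{\lambda}\big]&=0,\\
\lambda^2\delta\,\E\big[\Md{\alpha G+\mu Z}{\lambda}^2\big]&=\alpha^2,\\
\lambda\delta\,\E\big[G\,\Md{\alpha G+\mu Z}{\lambda}\big]&=\alpha.
\end{align}
\end{subequations}
In terms of $Q:=\frac{\lambda}{\alpha}\Md{\alpha G+\mu Z}{\lambda}$, it reads
\begin{equation}\label{eq:sysQ}
\E[ZQ]=0,\qquad \E[Q^2]=\E[GQ]=1/\delta.
\end{equation}
By Proposition~\ref{prop:prox}, $U:=\prox(\alpha G+\mu Z;\lambda)$ satisfies
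\begin{equation}\label{eq:U}
U=\mu Z+\alpha(G-Q),\qquad \tfrac{\alpha}{\lambda}Q\in\partial\ell(U).
\end{equation}
A solution is \emph{isolated} if some neighborhood of it contains no other solution.

\subsection{Asymptotic prediction}

\begin{thm}[General convex loss]\label{thm:main}
Suppose that Assumption~\ref{ass:G} holds, $\ell:\R\to\R$ is convex, $\delta>1$, and $(\mu,\alpha,\lambda)$ is an isolated solution of \eqref{eq:sys}. Then, almost surely, \eqref{eq:opt} has exactly one minimizer for all large $n$, and
\begin{align}
\corr(\hat\x_\ell;\x_0)&\to\frac{|\mu|}{\sqrt{\mu^2+\alpha^2}},\label{eq:corr}\\
\Big\|\hat\x_\ell-\mu\frac{\x_0}{\|\x_0\|}\Big\|^2&\to\alpha^2.\label{eq:norm}
\end{align}
\end{thm}

\begin{remark}[Relation to the original statement]
Theorem~III.1 of \cite{TPT19} assumes that \eqref{eq:sys} has a unique solution, with $\mu\ne0$, and that the set of minimizers is bounded. A unique solution is isolated, and for $\mu\neq0$ the limit in \eqref{eq:corr} equals $(1+(\alpha/\mu)^2)^{-1/2}$. So Theorem~\ref{thm:main} contains that result, and boundedness becomes a conclusion.
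\end{remark}

\begin{remark}[Other label models]
The proof applies unchanged whenever the labels $y_i\in\{\pm1\}$ are drawn independently from a fixed conditional law given $\ab_i^T\x_0/\|\x_0\|$, with $Y$ drawn from the same law given $S$.
\end{remark}

\subsection{A nearly Gaussian vector}
Given $F:\R^m\to\R$, vectors $\z,\g\in\R^m$ and a matrix $B\in\R^{m\times(n-1)}$, consider the primary and auxiliary problems
\begin{gather}
\min_{t\in\R,\ \w\in\R^{n-1}}F(t\z+B\w),\label{eq:PO}\\
\min_{t\in\R,\ a\ge0,\ \|\q\|^2\le k}F\big(t\z+a(\g-\q)\big).\label{eq:AO}
\end{gather}

\begin{thm}[Density bound]\label{thm:g}
Let $m>n\ge3$ and fix $\z\ne0$. Let $F$ be smooth and strongly convex, with its global minimizer outside the line $\R\z$. Let $B$ have IID $\mathcal N(0,1)$ entries. Almost surely, \eqref{eq:PO} has a unique solution $(\hat t,\hat\w)$, and both $\hat\w$ and $\nabla F(\hat\ub)$ are nonzero, where $\hat\ub:=\hat t\z+B\hat\w$. Define
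\[
\hat\q:=\sqrt k\,\frac{\nabla F(\hat\ub)}{\|\nabla F(\hat\ub)\|},\qquad
\g:=\frac{B\hat\w}{\|\hat\w\|}+\hat\q,
\]
so that $\hat\ub=\hat t\z+\|\hat\w\|(\g-\hat\q)$. Then:
\begin{enumerate}
\item[(i)] $(\hat t,\|\hat\w\|,\hat\q)$ solves \eqref{eq:AO};
\item[(ii)] $\Pro(\g\in\mathcal S)\le4\sqrt n\,\gamma_m(\mathcal S)$ for every Borel set $\mathcal S\subset\R^m$.
\end{enumerate}
\end{thm}

\begin{remark}[Where the equations come from]
The gradient at the optimum is orthogonal to $\z$ and to the columns of $B$. Hence $\inp{\z}{\hat\q}=0$ and $\|\hat\q\|^2=\inp{\g}{\hat\q}=k$. Divided by $m$, these identities are the sample version of \eqref{eq:sysQ}. They hold exactly, for every $n$.
\end{remark}

\section{Special cases}\label{sec:cases}

\subsection{Least-squares}
For $\ell(u)=\frac12(u-1)^2$ we have $\Md{x}{\lambda}=(x-1)/(1+\lambda)$. The only solution of \eqref{eq:sys} is
\[
\mu=(1-2\varepsilon)\sqrt{2/\pi},\quad \alpha^2=\frac{1-\mu^2}{\delta-1},\quad\lambda=\frac1{\delta-1},
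\]
in agreement with \cite{TAH15,TPT19}.

\subsection{Non-smooth and rapidly growing losses}
The losses $|u-1|$ and $\max\{1-u,0\}$ are neither differentiable nor strictly convex, and $e^{-u}$ is not Lipschitz. None of them needs separate treatment. In particular, the law of large numbers is never applied to $\ell$ itself, only to functions of at most quadratic growth, so no growth condition on the loss arises.

\section{Conclusion}
The sharp prediction of \cite{TPT19} follows from one finite-dimensional density bound, the law of large numbers and convexity. Like the original theorem, ours concerns the unregularized estimator and takes a solution of \eqref{eq:sys} as given. The density bound uses the fact that the fitted values range over a subspace. It would be interesting to find its analogue for penalized estimators.

\appendix[Analysis]

Part~A proves Theorem~\ref{thm:g}. Part~B applies it to a smoothed version of \eqref{eq:opt}. Part~C is deterministic and finds the limit of the auxiliary problem. Part~D returns to the original loss.

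\subsection{Technical tool: proof of Theorem~\ref{thm:g}}

Let $\ub_0$ be the global minimizer of $F$. Since $m>n$, the matrix $[\ub_0,\z,B]$ almost surely has independent columns. So \eqref{eq:PO} has a unique solution and $\hat\ub\ne\ub_0$, that is, $\nabla F(\hat\ub)\neq0$. Optimality gives
\begin{equation}\label{eq:kkt}
\z^T\hat\q=0,\qquad B^T\hat\q=0.
\end{equation}
If $\hat\w=0$, then $\hat\ub$ is the minimizer of $F$ on $\R\z$, and $B^T$ annihilates the gradient there, which is a fixed nonzero vector. This has probability zero.

For (i), let $(t,a,\q)$ be feasible in \eqref{eq:AO}. By \eqref{eq:kkt} and Cauchy--Schwarz,
\[
\inp{\hat\q}{t\z+a(\g-\q)-\hat\ub}=a\big(k-\inp{\hat\q}{\q}\big)\ge0.
\]
As $\hat\q$ is a positive multiple of $\nabla F(\hat\ub)$, convexity gives (i).

For (ii), put $\hat\thb:=\hat\w/\|\hat\w\|$ and $\hat\rb:=B\hat\thb$. We write $\g$ as a deterministic injective function of $\hat\rb$, bound the density of $\hat\rb$, and change variables.

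\step{Step 1: The map from $\hat\rb$ to $\g$.}
For $\rb\notin\R\z$, let
\[
f(\rb):=\min_{t,a\in\R}F(t\z+a\rb),
\]
attained at $\ub(\rb)=t(\rb)\z+a(\rb)\rb$. By the implicit function theorem, $t(\cdot)$ and $a(\cdot)$ are smooth, and $\nabla f(\rb)=a(\rb)\nabla F(\ub(\rb))$. On the open set $\Omega$ where $a(\rb)>0$ and $\nabla f(\rb)\ne0$, define
\[
N(\rb):=\frac{\nabla f(\rb)}{\|\nabla f(\rb)\|},\qquad T(\rb):=\rb+\sqrt k\,N(\rb).
\]
The unit vector $N(\rb)$ points along $\nabla F(\ub(\rb))$, so it is orthogonal to $\z$ and $\rb$. Since $\ub(\hat\rb)=\hat\ub$ and $a(\hat\rb)=\|\hat\w\|$, we have almost surely
\begin{equation}\label{eq:rhat}
\hat\rb\in\Omega,\qquad B^TN(\hat\rb)=0,\qquad\g=T(\hat\rb).
\end{equation}

For $\rb,\rb'\in\Omega$, the gradient inequality for $F$ at $\ub(\rb)$ reads
\begin{equation}\label{eq:qc}
f(\rb')-f(\rb)\ge a(\rb')\,\|\nabla F(\ub(\rb))\|\,\inp{N(\rb)}{\rb'}.
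\end{equation}
This has two consequences. First, $T$ is injective. Indeed, if $T(\rb)=T(\rb')$ and, say, $f(\rb')\le f(\rb)$, then
\[
0\ge\inp{N(\rb)}{\rb'}=\sqrt k\,\big(1-\inp{N(\rb)}{N(\rb')}\big),
\]
so $N(\rb)=N(\rb')$ and $\rb=\rb'$. Second, $f(\rb+\xib)\ge f(\rb)$ for all small $\xib\perp N(\rb)$. With $P:=I-NN^T$, the symmetric matrix
\[
W:=P\,(\nabla^2f)\,P/\|\nabla f\|
\]
is therefore positive semidefinite. The derivative of $N$ is $DN=P\nabla^2f/\|\nabla f\|$, so $P(DN)=DN$ and $(DN)P=W$. The identity $\det(I+M_1M_2)=\det(I+M_2M_1)$ now gives
\begin{equation}\label{eq:jac}
\det DT=\det(I+\sqrt k\,W)\ge1.
\end{equation}

\step{Step 2: The law of $\hat\rb$.}
Split $B=[\bb,C]$ into its first column and the remaining $k$ columns. Let $s_k$ be the area of the unit sphere of $\R^{k+1}$, and $\omega_k$ the volume of the unit ball of $\R^k$. We claim that for every continuous $h\ge0$ with compact support in $\Omega$,
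\begin{equation}\label{eq:KR}
\E\,h(\hat\rb)\le\frac{s_k}{(2\pi)^{k/2}}\,\E\big[h(\bb)\det H\big],
\end{equation}
where $H:=C^TW(\bb)C$ and the integrand is zero for $\bb\notin\Omega$. To see this, we evaluate in two ways the contribution of the event that $\hat\thb$ lies in a small cap.

Fix $R>0$. Let $\mathcal E_\tau$ be the event that $h(\hat\rb)>0$, $\|B\|\le R$, and
\[
\hat\thb=(1,\p)/\sqrt{1+\|\p\|^2}\quad\text{for some }\p\in\R^k,\ \|\p\|\le\tau.
\]
Multiplying $B$ on the right by an orthogonal matrix preserves its law, rotates $\hat\thb$, and changes neither $\hat\rb$ nor $\|B\|$. So $\hat\thb$ is uniform on the sphere and independent of $(\hat\rb,\|B\|)$. As $\tau\to0$, therefore,
\begin{equation}\label{eq:cap1}
\frac{\E[h(\hat\rb);\mathcal E_\tau]}{\omega_k\tau^k}\to\frac{\E[h(\hat\rb);\|B\|\le R]}{s_k}.
\end{equation}

On the other hand, on $\mathcal E_\tau$ we have $\hat\rb=\bb+C\p+O(\tau^2)$. In this step $m,n,F,\z,h,R$ are fixed, and error terms are bounded deterministically. For small $\tau$, the segment from $\bb$ to $\hat\rb$ lies in a fixed compact set $\mathcal K\subset\Omega$. Put $\zeb:=C^TN(\bb)$. By \eqref{eq:rhat} and Taylor's formula,
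\[
0=C^TN(\hat\rb)=\zeb+C^TDN(\bb)\,C\p+O(\tau^2).
\]
Thus $\zeb=O(\tau)$, and so $C-P(\bb)C=N(\bb)\zeb^T=O(\tau)$. We may then replace $C\p$ by $P(\bb)C\p$ in the last display, which gives
\[
\zeb=-H\p+O(\tau^2).
\]
So on $\mathcal E_\tau$ we have $\bb\in\mathcal K$ and $\|P(\bb)C\|\le R$, and $\zeb$ is within $O(\tau^2)$ of the ellipsoid $\{H\p:\|\p\|\le\tau\}$. Since $H$ is bounded, this neighborhood of the ellipsoid has volume $\omega_k\tau^k(\det H+o(1))$.

Now condition on $\bb$ and $P(\bb)C$. These determine $H$, because $W=PWP$, while $\zeb$ is still $\mathcal N(0,I_k)$ and so has density at most $(2\pi)^{-k/2}$. Also $h(\hat\rb)=h(\bb)+o(1)$ on $\mathcal E_\tau$. Hence
\begin{equation}\label{eq:cap2}
\frac{\E[h(\hat\rb);\mathcal E_\tau]}{\omega_k\tau^k}\le\frac{\E[h(\bb)\det H]}{(2\pi)^{k/2}}+o(1).
\end{equation}
Comparing \eqref{eq:cap1} with \eqref{eq:cap2} and letting $R\to\infty$ proves \eqref{eq:KR}.

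\step{Step 3: The change of variables.}
Fix $\bb\in\Omega$, and let $\kappa_1,\dots,\kappa_m\ge0$ be the eigenvalues of $W(\bb)$. In an orthonormal eigenbasis, $C$ still has IID standard normal entries, so each of its $k\times k$ minors has second moment $k!$. The Cauchy--Binet formula gives
\begin{align*}
\E[\det H\mid\bb]&=k!\sum_{|J|=k}\prod_{j\in J}\kappa_j\\
&\le\frac{k!}{k^{k/2}}\prod_{j=1}^m(1+\sqrt k\,\kappa_j).
\end{align*}
By \eqref{eq:jac}, the last product is $\det DT(\bb)$. Moreover $\|T(\bb)\|^2=\|\bb\|^2+k$, so $\phi(\bb)=e^{k/2}\phi(T(\bb))$. Thus \eqref{eq:KR} says that $\hat\rb$ has a density on $\Omega$ bounded by
\[
c_k\,\phi(T(\rb))\det DT(\rb),\qquad c_k:=s_k\,k!\Big(\frac{e}{2\pi k}\Big)^{k/2}.
\]
As $T$ is a diffeomorphism onto its image, $\g=T(\hat\rb)$ has density at most $c_k\phi$. Finally, $s_k=2\pi^{(k+1)/2}/\Gamma(\frac{k+1}2)$, so the duplication formula and Stirling's bound give
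\[
c_k=2\,\Gamma\big(\tfrac k2+1\big)\big(\tfrac{2e}{k}\big)^{k/2}\le2\sqrt{\pi k}\,e^{1/(6k)}\le4\sqrt n.
\]
This proves (ii). \hfill$\square$

\subsection{Applying Theorem~\ref{thm:g} to \eqref{eq:opt}}

\step{Reduction.}
Rotate so that $\x_0/\|\x_0\|$ is the first basis vector, and write $\x=(t,\w)$. Let $A=[\z,B]$ be the matrix with rows $y_i\ab_i^T$. The $z_i$ are IID copies of $Z$. The labels are independent of the last $n-1$ coordinates of the $\ab_i$, so $B$ is standard Gaussian and independent of $\z$. Problem \eqref{eq:opt} is to minimize $L(A\x)$, where $L(\ub):=\frac1m\sum_i\ell(u_i)$. Both \eqref{eq:corr} and \eqref{eq:norm} follow once we show that its minimizer satisfies $(t,\|\w\|)\to(\mu,\alpha)$.

\step{Smoothing.}
Let $\rho$ be a smooth, even probability density with compact support. For $\eta>0$ put
\[
\ell^\eta(u):=\int\ell(u+\eta s)\rho(s)\,ds+\eta(u\pm1)^2,
\]
with the sign chosen so that $(\ell^\eta)'(0)\ne0$. This function is smooth and strongly convex. It is at least $\ell$ by Jensen's inequality, and it tends to $\ell$ locally uniformly as $\eta\to0$. Define $L^\eta$ from $\ell^\eta$ as above, and let $\x^\eta$ minimize $L^\eta(A\x)$.

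Fix $n$ and $A$. For every $\x$,
\[
L(A\x^\eta)\le L^\eta(A\x^\eta)\le L^\eta(A\x)\to L(A\x).
\]
So every limit point of $\x^\eta$ as $\eta\to0$ solves \eqref{eq:opt}. By compactness, for all small $\eta$,
\begin{equation}\label{eq:alt}
\begin{gathered}
\text{either }\|\x^\eta\|>n,\text{ or \eqref{eq:opt} has a minimizer }\x^*\text{ with}\\
\|\x^\eta-\x^*\|+\|A\x^\eta-A\x^*\|\le1/n.
\end{gathered}
\end{equation}
We can therefore pick a deterministic $\eta_n>0$ such that \eqref{eq:alt} holds with probability at least $1-n^{-2}$, and such that $\ell_n:=\ell^{\eta_n}$ satisfies
\begin{equation}\label{eq:elln}
\ell_n\ge\ell\ \text{ on }\R,\qquad\ell_n\le\ell+1/n\ \text{ on }[-n,n].
\end{equation}

Write $L_n:=L^{\eta_n}$ and $\x^{\eta_n}=(\hat t,\hat\w)$. The global minimizer of $L_n$ is a nonzero constant vector, which almost surely is not a multiple of $\z$. So Theorem~\ref{thm:g} applies to $F=L_n$, conditionally on $\z$. Let $\g$ be the vector it provides.

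\step{Law of large numbers.}
We claim that almost surely, for every continuous $\psi:\R^2\to\R$ of at most quadratic growth,
\begin{equation}\label{eq:lln}
\frac1m\sum_{i=1}^m\psi(g_i,z_i)\to\E\,\psi(G,Z).
\end{equation}
Fix $\psi$. If $\g$ were standard Gaussian and independent of $\z$, a deviation of fixed size in \eqref{eq:lln} would have probability $O(m^{-2})$, by Markov's inequality for the fourth moment. By Theorem~\ref{thm:g}(ii), the actual probability is $O(n^{-3/2})$. This is summable, so Borel--Cantelli gives \eqref{eq:lln} for this $\psi$. Apply this to a countable dense family of compactly supported functions and to $\psi(g,z)=g^2+z^2$. Almost surely, the empirical law then converges weakly together with its second moment, which gives \eqref{eq:lln} for all $\psi$ at once.

\subsection{Analysis of the auxiliary problem}

\begin{lem}\label{lem:AO}
Let $(\mu,\alpha,\lambda)$ be an isolated solution of \eqref{eq:sys}. Consider deterministic sequences $\ell_n$ and $(\g,\z)$ satisfying \eqref{eq:elln} and \eqref{eq:lln}. Let $(\hat t,\hat a,\hat\q)$ solve \eqref{eq:AO} with $F=L_n$, and put $\hat\ub=\hat t\z+\hat a(\g-\hat\q)$. Then $(\hat t,\hat a)\to(\mu,\alpha)$, and the empirical law of the entries of $\hat\ub$ converges weakly to the law of $U$.
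\end{lem}

\begin{proof}
The variables $U$ and $Q$ are Lipschitz functions of $(G,Z)$. Let $u_i$ and $q_i$ be their values at $(g_i,z_i)$. By \eqref{eq:U}, $\ub=\mu\z+\alpha(\g-\q)$ and $\frac\alpha\lambda q_i\in\partial\ell(u_i)$. Since $k/m\to1/\delta$, \eqref{eq:sysQ} and \eqref{eq:lln} give
\begin{equation}\label{eq:mom}
\begin{gathered}
\inp{\q}{\z}=o(m),\qquad\|\q\|^2=k+o(m),\\
\inp{\q}{\g}=k+o(m),\qquad\inp{\q}{\ub}=o(m).
\end{gathered}
\end{equation}

\step{Step 1: A feasible competitor.}
We shrink $\q$ slightly to meet the constraint in \eqref{eq:AO}. Choose a continuous, compactly supported $\chi:\R^2\to[0,1]$ with $\E[\chi(G,Z)Q^2]>0$. For $\beta\in[0,1]$, put $\tilde q_i:=(1-\beta\chi(g_i,z_i))q_i$. Then
\[
\|\tilde\q\|^2\le\|\q\|^2-\beta\sum_i\chi(g_i,z_i)q_i^2,
\]
so some $\beta=o(1)$ gives $\|\tilde\q\|^2\le k$. The vector $\tilde\ub:=\mu\z+\alpha(\g-\tilde\q)$ differs from $\ub$ only in entries that lie in a fixed bounded set, and there by $O(\beta)$. Hence $L(\tilde\ub)=L(\ub)+o(1)$. Since $\|\tilde\ub\|=O(\sqrt n)$, its entries eventually lie in $[-n,n]$, and \eqref{eq:elln} gives
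\[
L(\hat\ub)\le L_n(\hat\ub)\le L_n(\tilde\ub)\le L(\ub)+o(1).
\]

\step{Step 2: Localization.}
By isolation, there is $\sigma\in(0,\alpha)$ such that $(t,a,a\lambda/\alpha)$ does not solve \eqref{eq:sys} when $0<\|(t,a)-(\mu,\alpha)\|\le\sigma$. The set of triples
\[
\{(t,a,\ub'):\|\ub'-t\z-a\g\|\le a\sqrt k\}
\]
is convex and contains $(\mu,\alpha,\tilde\ub)$ and $(\hat t,\hat a,\hat\ub)$. Move along the segment from the first point to the second, stopping early if $(t,a)$ reaches distance $\sigma$ from $(\mu,\alpha)$. At the stopping point $(t,a,\ub')$, the pair $(t,a)$ is bounded, $a\ge\alpha-\sigma>0$, and
\[
\ub'=t\z+a(\g-\q')\quad\text{with}\quad\|\q'\|^2\le k.
\]
By convexity of $L$ and Step~1, $L(\ub')\le L(\ub)+o(1)$.

\step{Step 3: The subgradient inequality.}
Put
\[
d_i:=\ell(u_i')-\ell(u_i)-\tfrac\alpha\lambda q_i(u_i'-u_i)\ge0.
\]
By \eqref{eq:mom} and $\|\q'\|^2\le k$,
\begin{align*}
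\inp{\q}{\ub'-\ub}&=a\big(k-\inp{\q}{\q'}\big)+o(m)\\
&\ge\tfrac a2\|\q-\q'\|^2+o(m).
\end{align*}
Therefore
\[
\frac1m\sum_id_i+\frac{\alpha a}{2\lambda}\frac{\|\q-\q'\|^2}{m}\le L(\ub')-L(\ub)+o(1),
\]
and both terms on the left tend to zero.

Take any subsequence along which $(t,a)\to(t_*,a_*)$, and put $U_*:=t_*Z+a_*(G-Q)$. Since $\|\q-\q'\|^2=o(m)$, the empirical law of $(u_i',u_i,q_i)$ converges weakly to the law of $(U_*,U,Q)$. Now $\min\{|d_i|,1\}$ is a bounded continuous function of this triple, and its average tends to zero. With $V:=\frac\alpha\lambda Q$, it follows that
\[
\ell(U_*)=\ell(U)+V(U_*-U)\quad\text{almost surely}.
\]
So the line of slope $V$ supporting $\ell$ at $U$ also supports it at $U_*$, that is, $V\in\partial\ell(U_*)$. For $\lambda_*:=a_*\lambda/\alpha$ we have $U_*+\lambda_*V=a_*G+t_*Z$. Proposition~\ref{prop:prox} then gives
\[
\tfrac{\lambda_*}{a_*}\Md{a_*G+t_*Z}{\lambda_*}=\tfrac{\lambda_*}{a_*}V=Q.
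\]
By \eqref{eq:sysQ}, $(t_*,a_*,\lambda_*)$ solves \eqref{eq:sys}. The choice of $\sigma$ forces $(t_*,a_*)=(\mu,\alpha)$, and so $U_*=U$.

Hence $(t,a)\to(\mu,\alpha)$ along the whole sequence. For large $n$ we therefore did not stop early, and $(t,a,\ub')=(\hat t,\hat a,\hat\ub)$. Both claims follow.
\end{proof}

\subsection{Uniqueness of the minimizer and end of the proof}

The smoothed estimator approximates one minimizer of \eqref{eq:opt}. A general-position argument rules out any other.

\begin{lem}\label{lem:uniq}
Let $m>n$. Almost surely, if $\x\ne\x'$ both solve \eqref{eq:opt}, then every entry of $A\x$ minimizes $\ell$.
\end{lem}

\begin{proof}
Let $\Sigma$ be the countable set of slopes of $\ell$ on open intervals where it is affine. The rows $\cb_i$ of $A$ are independent and have densities. So almost surely any $n$ of them are linearly independent, and
\begin{equation}\label{eq:gp}
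\sum_{i\notin J}v_i\cb_i\notin\mathrm{span}\{\cb_i:i\in J\}
\end{equation}
for each of the countably many choices of a set $J$ of $n-1$ indices and a nonzero vector $(v_i)_{i\notin J}$ with entries in $\Sigma$.

Put $\ub=A\x$ and $\ub'=A\x'$. Optimality of $\x$ gives $v_i\in\partial\ell(u_i)$ with $\sum_iv_i\cb_i=0$. The nonnegative numbers $\ell(u_i')-\ell(u_i)-v_i(u_i'-u_i)$ sum to zero, so they all vanish. Hence $v_i\in\Sigma$ whenever $u_i\ne u_i'$. At most $n-1$ indices have $u_i=u_i'$; let $J$ be a set of $n-1$ indices containing them. Then \eqref{eq:gp} forces $v_i=0$ for $i\notin J$, and linear independence forces $v_i=0$ for $i\in J$. So $0\in\partial\ell(u_i)$ for all $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All of the following holds almost surely. By Theorem~\ref{thm:g}(i), \eqref{eq:lln} and Lemma~\ref{lem:AO}, the smoothed estimator $\x^{\eta_n}=(\hat t,\hat\w)$ satisfies $(\hat t,\|\hat\w\|)\to(\mu,\alpha)$, and the empirical law of the entries of $A\x^{\eta_n}$ converges to that of $U$. In particular, $\x^{\eta_n}$ is bounded. By Borel--Cantelli, \eqref{eq:alt} holds for all large $n$. So \eqref{eq:opt} has minimizers $\x^*$ with the same two limits.

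It remains to show that $\x^*$ is eventually the only minimizer. The variable $\alpha G+\mu Z$ has a positive density, and $\prox(\cdot;\lambda)$ is continuous and onto by Proposition~\ref{prop:prox}. So the support of $U$ is $\R$. The loss is not constant, since $\E[Q^2]>0$. Hence the points that do not minimize $\ell$ form a nonempty open set, and for large $n$ some entry of $A\x^*$ lies in it. Lemma~\ref{lem:uniq} completes the proof.
\end{proof}

\end{document}
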